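# A critical tolerance for discrepancy-based ABC at twice the Rademacher complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concentration theorems for approximate Bayesian computation (ABC) based on integral probability semimetrics require the tolerance to vanish more slowly than the Rademacher complexity of the test functions. Since a smaller tolerance should bring ABC closer to exact Bayesian inference, this requirement looks like a by-product of the proofs. In this article we ask whether, in a well-specified model, the tolerance can really be too small. We prove that it can, and that the critical value is twice the Rademacher complexity. Above this value, ABC concentrates for every bounded semimetric under a standard prior condition, and with finitely many bounded summaries no tolerance is too small. For functional data driven by Gaussian noise, we compute the limit of the Wasserstein-ABC posterior of the noise variance throughout the range of vanishing tolerances. This limit is correct if and only if the tolerance is asymptotically at least twice the Rademacher complexity. For diffusions, a tolerance 10% below the critical value moves the posterior to exactly one half of the true variance, where it remains for all smaller tolerances. Maximum mean discrepancy with Gaussian kernel reaches the same wrong limit. The transition also occurs in regular exponential families whose observations have dimension growing faster than the logarithm of the sample size.

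**Keywords**: ABC, diffusion, large deviations, maximum mean discrepancy, Rademacher complexity, Wasserstein distance

## 1 Introduction

ABC approximates a posterior distribution by keeping the parameter values whose simulated data fall within a tolerance of the observed ones. Summary-free versions measure this proximity through a discrepancy between empirical distributions, such as maximum mean discrepancy (MMD) (Park et al., 2016) or Wasserstein distance (Bernton et al., 2019). When the model is well specified, the tolerance is usually regarded as a computational compromise, to be lowered as far as the simulation budget permits.

Two kinds of results support this practice. For fixed data with a continuous and bounded likelihood, the ABC posterior converges to the exact one as the tolerance vanishes (Bernton et al., 2019). For growing samples, it concentrates around the truth when the tolerance vanishes slowly enough (e.g., Frazier et al., 2018; Bernton et al., 2019; Nguyen, 2026). Legramanti et al. (2022, 2025) made the latter condition explicit for all bounded integral probability semimetrics (IPS): the ratio between the tolerance and the Rademacher complexity should diverge. Smaller tolerances have been studied under additional local limit assumptions (Frazier et al., 2018; Frazier, 2020). This leaves open whether the Rademacher complexity marks an actual change in the behavior of the ABC posterior.

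In this article we show that it does. Theorem 1 proves that concentration holds down to twice the Rademacher complexity. Theorem 2, our main result, exhibits a class of well-specified models, including diffusions with bounded drift, in which it fails at every smaller multiple, and identifies the limit of the posterior. Theorem 3 establishes the failure for MMD with Gaussian kernel, in a setting that meets every assumption of Legramanti et al. (2022) apart from the lower bound on the tolerance. To our knowledge, neither the transition nor the wrong limit has been described before.

Several earlier ideas are related to these results. The bias of ABC at a fixed tolerance is well known (e.g., Dean et al., 2014), but it disappears with the tolerance. In infinite dimensions, averages over shrinking balls can fail to recover a density (Preiss, 1981), which affects nearest-neighbor classification (Cérou and Guyader, 2006). In lossy coding, the distribution that best reproduces a source generally differs from the source itself (Zamir and Rose, 2001; Dembo and Kontoyiannis, 2002). The closest probabilistic results are those of Dereich (2003) and Dereich and Lifshits (2005) on Gaussian balls with a random center, which correspond to one observation and a simulator run at the true parameter. Locating the transition requires the large deviations of an optimal matching between two growing samples with different laws. We obtain them by adapting a bounding device of Gallager (1965).

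Section 2 introduces the setting and Section 3 states the results. Section 4 specializes them to diffusions, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 IPS-ABC and models with Gaussian noise

Let $y_{1:n}$ be a sample from a distribution $\mu^*$ on $\mathcal Y$, with empirical distribution $\hat\mu_{y_{1:n}}$. Let $\{\mu_\theta:\theta\in\Theta\}$ be a model with prior $\pi$. A class $\mathfrak F$ of measurable functions defines an IPS (Müller, 1997) and a Rademacher complexity,

$$\mathcal D_{\mathfrak F}(\mu,\mu')=\sup_{f\in\mathfrak F}\Big|\int f\,d(\mu-\mu')\Big|,\qquad \mathfrak R_{\mu,n}(\mathfrak F)=\mathbb E\sup_{f\in\mathfrak F}\Big|\frac1n\sum_{i=1}^n\epsilon_if(x_i)\Big|,$$

where the $x_i$ are i.i.d. from $\mu$ and the $\epsilon_i$ are independent uniform signs. Suprema are assumed measurable, and we write $\mathfrak R_n^*=\mathfrak R_{\mu^*,n}(\mathfrak F)$. The IPS-ABC posterior with tolerance $\varepsilon>0$ is

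$$\pi_n^{(\varepsilon)}(d\theta)=\frac{\mu_\theta^n(B_\varepsilon)\,\pi(d\theta)}{m_n(B_\varepsilon)},\qquad B_\varepsilon=\{z_{1:n}:\mathcal D_{\mathfrak F}(\hat\mu_{z_{1:n}},\hat\mu_{y_{1:n}})\le\varepsilon\},$$

where $m_n=\int\mu_\theta^n\,\pi(d\theta)$ is the prior predictive distribution. Symmetrization and McDiarmid's inequality give the following standard bounds (see Wainwright, 2019, Chapter 4).

**Lemma 1.** *Let $x_{1:n}$ and $x'_{1:n}$ be independent i.i.d. samples from $\mu$. Then $\mathbb E\,\mathcal D_{\mathfrak F}(\hat\mu_{x_{1:n}},\hat\mu_{x'_{1:n}})\le2\mathfrak R_{\mu,n}(\mathfrak F)$. If $\|f\|_\infty\le b$ for all $f\in\mathfrak F$, then for $\delta>0$,*

$$\mathbb P[\mathcal D_{\mathfrak F}(\hat\mu_{x_{1:n}},\mu)>2\mathfrak R_{\mu,n}(\mathfrak F)+\delta]\le e^{-n\delta^2/2b^2},$$

$$\mathbb P[\mathcal D_{\mathfrak F}(\hat\mu_{x_{1:n}},\hat\mu_{x'_{1:n}})>2\mathfrak R_{\mu,n}(\mathfrak F)+\delta]\le e^{-n\delta^2/4b^2}.$$

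We assume (A1) throughout, and (A2)–(A4) from Section 3.2 onwards.

- **(A1)** The data are i.i.d. from $\mu^*=\mu_{\theta^*}$ for some $\theta^*\in\Theta$.
- **(A2)** $\mathcal Y$ is a separable Hilbert space. The covariance operator $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ with $\lambda_k\sim ck^{-a}$, where $c>0$ and $a\ge4/3$.
- **(A3)** Each $\mu_\theta$ has a density $\varphi_\theta$ with respect to $\mathrm N(0,v(\theta)\Sigma)$, and $\sup_\theta\int\varphi_\theta^q\,d\mathrm N(0,v(\theta)\Sigma)<\infty$ for every $q\in\mathbb R$.
- **(A4)** With $v^*=v(\theta^*)$, the ratio $s(\theta)=v(\theta)/v^*$ takes values in a compact interval $S\subset(0,\infty)$. The support of its prior distribution contains $[s_0,1]$, where $s_0=1-1/a$.

**Example 1 (Gaussian scale families).** If $\mu_\theta=\mathrm N(0,\theta\Sigma)$, then (A3) holds with $\varphi_\theta=1$.

**Example 2 (Diffusions).** Let $\mu_\theta$ be the law in $L^2[0,1]$ of

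$$dX_t=\beta_\theta(t,X_t)\,dt+v(\theta)^{1/2}dW_t,\qquad X_0=0,$$

where the drifts are measurable and uniformly bounded, and $v(\theta)$ is bounded away from zero. The Brownian covariance satisfies (A2) with $a=2$ and $c=1/\pi^2$, and (A3) follows from Girsanov's theorem.

Inference on $v^*$ is easy in these models, since one observation determines it almost surely. Moreover, a wrong variance implies a wrong distribution. For large $m$, the average of the first $m$ squared standardized coordinates is close to $v(\theta)$ with high probability, uniformly in $\theta$ by (A3). A bounded Lipschitz function of this average therefore separates $\mu^*$ from all $\mu_\theta$ with $|s(\theta)-1|\ge\eta$, for any given $\eta>0$.

## 3 Concentration above and below the Rademacher complexity

### 3.1 Safe tolerances

Let $\mathrm{KL}_n=\mathrm{KL}(\mu^{*n}\|m_n)$. For every $\eta>0$,

$$\mathrm{KL}_n\le n\eta-\log\pi\{\theta:\mathrm{KL}(\mu^*\|\mu_\theta)\le\eta\}$$

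(Barron, 1987). Hence $\mathrm{KL}_n$ is $o(n)$ under the usual Kullback–Leibler support condition, $O(\log n)$ in regular parametric models, and bounded when $\pi$ has an atom at $\theta^*$.

**Theorem 1 (Safe tolerances).** *Assume (A1) and $\|f\|_\infty\le b<\infty$ for all $f\in\mathfrak F$. Let $\delta_n>0$ satisfy $n\delta_n^2/(1+\mathrm{KL}_n)\to\infty$. Then*

$$\sup_{\varepsilon\in\mathcal E_n}\pi_n^{(\varepsilon)}\big(\{\theta:\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)>2\varepsilon+2\delta_n\}\big)\to0$$

*in probability, in each of the following cases:*

1. *$\mathcal E_n=[2\mathfrak R_n^*+\delta_n,\infty)$;*
2. *$\mathcal E_n=(0,\infty)$ and $\mathfrak F$ spans a space of finite dimension $K$.*

The first case replaces the diverging factor of Legramanti et al. (2022) with the constant 2, at the price of measuring prior mass by Kullback–Leibler divergence. The second shows that finitely many bounded summaries need no lower bound on the tolerance. It rests on a covering argument of the kind used for nearest-neighbor ABC by Biau et al. (2015).

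Uniformity in $\varepsilon$ permits data-dependent tolerances. For one draw of the signs, $\hat{\mathfrak R}_n=\sup_f|n^{-1}\sum_i\epsilon_if(y_i)|$ equals $\mathfrak R_n^*+O_{\mathbb P}(n^{-1/2})$ by McDiarmid's inequality. The first case therefore covers any scheme that stops before the tolerance falls below $2\hat{\mathfrak R}_n+2\delta_n$.

### 3.2 The transition for Wasserstein distance

Fix $b\in(0,\infty]$ and let $\rho(x,x')=\min(\|x-x'\|,b)$. Let $\mathfrak F$ consist of the functions that are 1-Lipschitz for $\rho$ and vanish at the origin. The discrepancy between two samples is then $\min_\sigma n^{-1}\sum_i\rho(y_i,z_{\sigma(i)})$, where $\sigma$ ranges over permutations. The choice $b=\infty$ gives the usual Wasserstein distance, and $b<\infty$ gives a bounded class.

**Theorem 2 (Critical tolerance).** *Assume (A1)–(A4). There is a continuous nondecreasing function $\psi:[0,\infty]\to[1-1/a,1]$, depending only on $a$, with the following property. If $\varepsilon_n\to0$ and $\varepsilon_n/\mathfrak R_n^*\to\kappa\in[0,\infty]$, then for every $\eta>0$,*

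$$\pi_n^{(\varepsilon_n)}\big(\{\theta:|v(\theta)-\psi(\kappa)v^*|>\eta\}\big)\to0$$

*in probability. Moreover, for an explicit $\kappa_0\in(0,2)$,*

$$\psi(\kappa)=1\iff\kappa\ge2,\qquad\qquad\psi(\kappa)=1-1/a\iff\kappa\le\kappa_0.$$

Take $b<\infty$, a prior with an atom at $\theta^*$, and $\delta_n=n^{-1/4}$, which is $o(\mathfrak R_n^*)$ by Lemma 2 below. Theorem 2 then shows that the constant 2 in the first case of Theorem 1 cannot be lowered.

To describe $\psi$, consider a standard Gaussian observed coordinate. Couple it with a Gaussian synthetic coordinate having standard deviation $u$ and correlation $r$, when the simulator has variance $s$. The divergence from the simulator, the mutual information and the mean squared distance are, respectively,

$$\mathsf h_s(u)=\tfrac12\big[u^2/s-1-\log(u^2/s)\big],\qquad\mathsf i(r)=-\tfrac12\log(1-r^2),\qquad\mathsf d(u,r)=1+u^2-2ur.$$

For $s,w>0$ and $t\in[0,1]$, define

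$$g(s,t,w)=\inf_{u>0,\ 0\le r<1}\{\mathsf h_s(u)+t\,\mathsf i(r)+w\,\mathsf d(u,r)\},\qquad\Lambda(s,t)=\int_0^\infty g(s,t,x^{-a})\,dx.\tag{1}$$

For $\tau\in[0,\infty]$, with $\infty\cdot0=0$, define

$$A(s,t)=(a-1)\big[\Lambda(s,t)/a\big]^{a/(a-1)},\qquad J_\tau(s)=\max_{0\le t\le1}\{A(s,t)-\tau t\}.$$

**Proposition 1 (ABC likelihood).** *Assume (A1)–(A4). Let $\varepsilon_n\to0$, put $N_n=(cv^*/\varepsilon_n^2)^{1/(a-1)}$, and suppose that $(\log n)/N_n\to\tau\in[0,\infty]$. Then*

$$\Delta_n(\theta):=\frac{\log\mu_\theta^n(B_{\varepsilon_n})}{nN_n}+J_\tau(s(\theta))$$

*tends to zero in probability for every $\theta$, and $\sup_\theta\Delta_n(\theta)\le o_{\mathbb P}(1)$.*

Here $N_n$ is the order of the number of coordinates resolved by the tolerance, whereas $\log n$ is the information gained by choosing which observation to match. Their ratio has two critical values. Writing $\mathrm B$ for the beta function, these are

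$$\tau_c=\frac{a-1}2\left[\frac{\mathrm B(1-\frac1{2a},\frac1a)}{a-1}\right]^{\frac a{a-1}},\qquad\tau_0=\frac12\left[\frac{\Lambda(s_0,1)}a\right]^{\frac1{a-1}}\int_0^\infty\log\Big(1+\frac{4s_0x^{-2a}}{1+2s_0x^{-a}}\Big)dx.\tag{2}$$

**Proposition 2 (Location of the posterior).** *The function $J_\tau$ has a unique minimizer $\bar s(\tau)$ on $(0,\infty)$. This minimizer lies in $[s_0,1]$ and is continuous and nondecreasing in $\tau$. It equals $1$ if and only if $\tau\ge\tau_c$, and equals $s_0$ if and only if $\tau\le\tau_0$.*

The next lemma converts $\tau_c$ into the constant 2. Polylogarithmic Wasserstein rates for functional data are known (e.g., Lei, 2020), and the underlying variational problem is that of output-constrained coding (Saldi et al., 2015).

**Lemma 2.** *Under (A1)–(A4), $2\mathfrak R_n^*\sim(cv^*)^{1/2}(\tau_c/\log n)^{(a-1)/2}$.*

In Theorem 2 we therefore have

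$$\psi(\kappa)=\bar s\big(\tau_c(\kappa/2)^{2/(a-1)}\big),\qquad\kappa_0=2(\tau_0/\tau_c)^{(a-1)/2}.$$

Models with different variances are mutually singular under (A3), but the transition does not depend on this feature.

**Corollary 1 (Finitely many coordinates).** *Suppose that observed and synthetic data are projected on the first $d_n$ eigenvectors of $\Sigma$, where $d_n/\log n\to\infty$. Then Theorem 2 holds, with the same $\psi$, for every $\kappa>0$.*

In Example 1, the projected model is a regular one-parameter exponential family. For fixed $n$, its ABC posterior converges to the exact posterior as $\varepsilon\to0$ (Bernton et al., 2019). Thus ABC is accurate at $2\mathfrak R_n^*$ and in the zero-tolerance limit, but inconsistent at tolerances in between.

### 3.3 Maximum mean discrepancy

Legramanti et al. (2022) assume that the Rademacher complexity vanishes uniformly over all distributions. This fails for the Lipschitz class on an infinite-dimensional Hilbert space. It holds for MMD with the Gaussian kernel $\mathsf k(x,x')=\exp(-\|x-x'\|^2/\sigma^2)$, whose complexity is at most $n^{-1/2}$.

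**Theorem 3 (Failure of MMD).** *Assume (A1)–(A4) and let $\mathcal D_{\mathfrak F}$ be the MMD with Gaussian kernel. For every $n$ and almost every $y_{1:n}$, the distribution of $v(\theta)$ under $\pi_n^{(\varepsilon)}$ converges to the point mass at $(1-1/a)v^*$ as $\varepsilon\to0$. Consequently, there are deterministic $\underline\varepsilon_n>0$ such that the same limit holds in probability as $n\to\infty$, whenever $0<\varepsilon_n\le\underline\varepsilon_n$.*

In Example 1 with a uniform prior, Theorem 1 of Legramanti et al. (2022) gives consistency at $\varepsilon_n=(n^{-1}\log n)^{1/2}$. By Theorem 3, their conclusion becomes false if the lower bounds on the tolerance are removed.

## 4 Illustration with diffusions

In Example 2, all constants are explicit:

$$\mathfrak R_n^*\sim\frac{\mathrm B(3/4,1/2)}{2\sqrt2\,\pi}\sqrt{\frac{v^*}{\log n}},\qquad\kappa_0=\frac{\sqrt2\,\pi\,\big(\sqrt{1+2\sqrt2}-1\big)^{1/2}}{\mathrm B(3/4,1/2)}\approx1.813.$$

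Table 1 reports the resulting limits, which do not depend on the drifts.

| Limit $\kappa$ of $\varepsilon_n/\mathfrak R_n^*$ | Limit of the posterior of $v(\theta)$ |
|---|---|
| $\kappa\ge2$ | $v^*$ |
| $\kappa_0<\kappa<2$ | a point strictly between $v^*/2$ and $v^*$ |
| $0\le\kappa\le\kappa_0$ | $v^*/2$ |

*Table 1: Limits of Wasserstein-ABC for diffusions as $n\to\infty$ and $\varepsilon_n\to0$.*

The factor one half is easiest to understand when $\kappa=0$. For $v=v(\theta)$, Proposition 1 then gives

$$-\frac1n\log\mu_\theta^n(B_{\varepsilon_n})\sim\frac1{8\varepsilon_n^2}\Big(\sqrt v+\frac{v^*}{2\sqrt v}\Big)^2.$$

An accepted path must suppress its own fine fluctuations, at a cost represented by $\sqrt v$. It must also follow the fluctuations of an observed path, at a cost represented by $v^*/(2\sqrt v)$. The sum is minimized at $v=v^*/2$. Lowering the tolerance moves this comparison to finer scales, where Brownian scaling reproduces the same balance.

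## 5 Discussion

The results show that the Rademacher complexity determines how far the tolerance can be lowered in general. Twice the complexity suffices, no smaller multiple does, and the resulting error can be a fixed fraction of the parameter.

The inconsistent regime of Theorem 2 has acceptance probabilities at most $\exp(-Cn\log n)$, for some $C>0$. Plain rejection sampling with a polynomial budget does not reach it. The result concerns the target distribution, and hence the methods designed to reach very small tolerances by updating the random inputs of the simulator (e.g., Graham and Storkey, 2017; Prangle et al., 2018). We have not quantified the sample sizes at which the transition becomes visible.

Two questions remain open. Theorem 3 does not locate the critical tolerance for MMD. Moreover, the restriction $a\ge4/3$ enters only through a convexity argument in Proposition 2, and we do not know whether the minimizer remains unique for $1<a<4/3$.

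## A Proofs

**Proof of Theorem 1.** By data processing, every event $E$ satisfies

$$\mu^{*n}(E)\log[1/m_n(E)]\le\mathrm{KL}_n+\log2.\tag{3}$$

Consider the first case. By Lemma 1 and Markov's inequality, with probability tending to one we have $\mathcal D_{\mathfrak F}(\hat\mu_{y_{1:n}},\mu^*)\le\varepsilon$ and $\mu^{*n}(B_\varepsilon)\ge1/2$ for all $\varepsilon\in\mathcal E_n$. Then (3) gives $m_n(B_\varepsilon)\ge e^{-2\mathrm{KL}_n}/4$.

If $\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)>2\varepsilon+\delta_n$, some $f\in\mathfrak F$ has means under $\mu_\theta$ and $\hat\mu_{y_{1:n}}$ that differ by more than $\varepsilon+\delta_n$. Hoeffding's inequality yields $\mu_\theta^n(B_\varepsilon)\le2e^{-n\delta_n^2/2b^2}$. The posterior probability in the statement is thus at most $8\exp(2\mathrm{KL}_n-n\delta_n^2/2b^2)$, which vanishes.

In the second case, projecting the sign vector on the span of the vectors $(f(x_i))_{i\le n}$ gives $\mathfrak R_{\mu,n}(\mathfrak F)\le b(K/n)^{1/2}$ for every $\mu$. Let $m_n'$ be the law of $z_{1:n}$ under $\pi(d\theta)\mu_\theta^n(dz_{1:n})$, restricted to the event $\mathcal D_{\mathfrak F}(\hat\mu_{z_{1:n}},\mu_\theta)>\delta_n$. By Lemma 1, its mass is at most $q_n=e^{-n\delta_n^2/8b^2}$ for large $n$.

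On the event $\mathcal D_{\mathfrak F}(\hat\mu_{y_{1:n}},\mu^*)\le\delta_n$, whose probability tends to one, the supremum in the statement is at most

$$M_n(y_{1:n})=\sup_{\varepsilon>0}m_n'(B_\varepsilon)/m_n(B_\varepsilon).$$

We set $M_n=\infty$ on the $m_n$-null set where a denominator vanishes. The sets $B_\varepsilon$ are preimages of balls in the $K$-dimensional dual of the span of $\mathfrak F$, centered at the image of $y_{1:n}$. The Besicovitch covering constant of a $K$-dimensional normed space is at most $5^K$ (Füredi and Loeb, 1994). The resulting maximal inequality gives $m_n(M_n>q_n^{1/2})\le5^Kq_n^{1/2}$. By (3), this event also has vanishing $\mu^{*n}$-probability. ∎

**Notation.** In the remaining proofs, rescale $\mathcal Y$ so that $cv^*=1$, and let $\lambda_k\sim k^{-a}$ denote the eigenvalues of $v^*\Sigma$. Write $\gamma_s=\mathrm N(0,sv^*\Sigma)$ and $\mu^*=\varphi\gamma_1$. The coordinates of $y$ and $z$ in the eigenbasis are $\lambda_k^{1/2}\xi_k$ and $\lambda_k^{1/2}\zeta_k$. Put $\alpha=2/(a-1)$ and $N=\varepsilon^{-\alpha}$, so that $N^a\varepsilon^2=N$.

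**Lemma A.1 (One coordinate).** *The infimum in (1) has a unique minimizer $(u,r)$, where $r=1$ is allowed if $t=0$. It depends continuously on $(s,t,w)$, has $r>0$, and satisfies*

$$tr=2wu(1-r^2),\qquad\tfrac12(1-u^2/s)=wu(u-r).\tag{4}$$

*Moreover, $u\le\max(1,\sqrt s)$, and $u$ is strictly increasing in $s$ and strictly decreasing in $t$. At $t=1$,*

$$g(s,1,w)=\frac12\log(1+2ws)+\frac w{1+2ws},\qquad\mathsf i(r)=\frac12\log\Big(1+\frac{4w^2s}{1+2ws}\Big).\tag{5}$$

*Finally, let $\ell(\zeta)$ be the log-density of $\mathrm N(0,u^2)$ relative to $\mathrm N(0,s)$. Let $\iota(\xi,\zeta)$ be the log-density of $\mathrm N(r\zeta/u,1-r^2)$ relative to $\mathrm N(0,1)$, evaluated at $\xi$. For all $\xi$ and $\zeta$,*

$$\ell(\zeta)+t\,\iota(\xi,\zeta)+w(\xi-\zeta)^2\ge g(s,t,w)+\phi\,(\xi^2-1),\tag{6}$$

*where $\phi=w(1-u/r)+t/2$ and the term $t\iota$ is omitted if $t=0$.*

*Proof.* A minimizer exists by coercivity, and (4) collects the first-order conditions. The first equation determines $r=r(u)\in(0,1]$, which is strictly decreasing in $t$, with $r(u)/u$ decreasing in $u$. The second becomes

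$$1/s-1/u^2+2w[1-r(u)/u]=0.$$

Its left side is strictly increasing in $u$ and $t$, strictly decreasing in $s$, and positive for $u>\max(1,\sqrt s)$. This proves the first assertions.

For $t=1$, put $p=ur$ and $\omega=u^2(1-r^2)$. The objective becomes

$$\tfrac12[(p^2+\omega)/s-1-\log(\omega/s)]+w[(1-p)^2+\omega].$$

It is minimized at $p=2ws/(1+2ws)$ and $\omega=s/(1+2ws)$, which gives (5).

For $t>0$, the equations (4) cancel the coefficients of $\zeta^2$ and $\xi\zeta$ on the left of (6). What remains is a constant plus $\phi\xi^2$. Its mean under the Gaussian pair with parameters $(u,r)$ is $g$, so (6) is an equality. For $t=0$, the same calculation leaves the additional nonnegative term $(w/u)(\zeta-u\xi)^2$. ∎

Since $0\le g(s,t,w)\le g(s,1,w)$, the functions $\Lambda$, $A$ and $J_\tau$ are finite and continuous. The second term of $g(s,1,w)$ is the $s$-derivative of the first, so

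$$\Lambda(s,1)=C_a\big(s^{1/a}+s^{1/a-1}/a\big),\qquad C_a=\tfrac12\int_0^\infty\log(1+2x^{-a})\,dx.\tag{7}$$

A change of variables and an elementary maximization also give, for $\beta,h>0$,

$$\int_0^\infty g(s,t,\beta x^{-a})\,dx=\beta^{1/a}\Lambda(s,t),\qquad\sup_{\beta>0}\{\beta^{1/a}\Lambda(s,t)-\beta h^2\}=A(s,t)h^{-\alpha}.\tag{8}$$

For fixed $s$, call a *profile* a piecewise continuous map $(u,r):(0,\infty)\to(0,\infty)\times[0,1)$ which equals $(\sqrt s,0)$ for large $x$ and satisfies, for some $C$,

$$1/C\le u\le C,\qquad\mathsf d(u,r)\le Cx^a,\qquad\mathsf i(r)\le C(1+|\log x|).$$

To a profile associate

$$H=\int_0^\infty\mathsf h_s(u)\,dx,\qquad I=\int_0^\infty\mathsf i(r)\,dx,\qquad D=\int_0^\infty x^{-a}\mathsf d(u,r)\,dx.$$

**Lemma A.2 (Profiles).** *With infima taken over profiles,*

$$A(s,t)=\inf_{D<1}(H+tI),\qquad J_\tau(s)=\inf_{D<1}\{H+(I-\tau)_+\}.$$

*In particular, $A$ is concave in $t$. For $s=1$,*

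$$\lim_{t\downarrow0}A(1,t)/t=\inf\{I:u\equiv1,\ D<1\}=\tau_c.$$

*Proof.* By (8), $H+tI+\beta D\ge\beta^{1/a}\Lambda$ for every $\beta>0$. Hence $H+tI\ge A$ when $D<1$.

Conversely, $\inf(H+tI+D)=\Lambda$. To see this, use $(1,1-x^a)$ on $(0,1/M]$, a nearly optimal step function on $(1/M,M]$, and $(\sqrt s,0)$ afterwards, and let $M\to\infty$. Replacing $x$ by $x/h$ in a profile turns $(H,I,D)$ into $(hH,hI,h^{1-a}D)$. Let $h\downarrow D^{1/(a-1)}$. The weighted arithmetic–geometric mean inequality gives

$$(H+tI)D^{1/(a-1)}\le(a-1)\big[(H+tI+D)/a\big]^{a/(a-1)},$$

which proves the first identity.

In the variables $(u^2,ur)$, profiles form a convex set, $H$ and $I$ are convex, and $D$ is affine. The function $H+t(I-\tau)$ is affine in $t$ on a compact interval. The minimax theorem (Fan, 1953) therefore gives the second identity for finite $\tau$. The case $\tau=\infty$ is the first identity at $t=0$.

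As $t\downarrow0$, the ratio $g(1,t,tw)/t$ increases to $g_*(w)=\min_r\{\mathsf i(r)+2w(1-r)\}$, because the penalty $\mathsf h_1(u)/t$ forces $u\to1$. Put $\Lambda_*=\int_0^\infty g_*(x^{-a})\,dx$. By (8) and monotone convergence,

$$A(1,t)/t\to(a-1)(\Lambda_*/a)^{a/(a-1)}.$$

The argument for the first identity, restricted to $u\equiv1$, identifies this limit with the stated infimum.

It remains to compute $\Lambda_*$. The minimizer defining $g_*(x^{-a})$ satisfies $x=x(r)=[2(1-r^2)/r]^{1/a}$. By Fubini's theorem,

$$\Lambda_*=\int_0^1\Big[\frac{r\,x(r)}{1-r^2}+\frac{2x(r)^{1-a}}{a-1}\Big]dr=\frac{2^{1/a-1}a}{a-1}\,\mathrm B\Big(1-\frac1{2a},\frac1a\Big).$$

This yields $\tau_c$ in (2). ∎

**Proof of Proposition 1.** For $q>1$ and $s=s(\theta)$, Hölder's inequality and (A3) give

$$\mu_\theta^n(B_\varepsilon)\le C_q^n\gamma_s^n(B_\varepsilon)^{1-1/q},\qquad\gamma_s^n(B_\varepsilon)\le C_q^n\mu_\theta^n(B_\varepsilon)^{1-1/q}.\tag{9}$$

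Since $N\to\infty$ and $q$ is arbitrary, it suffices to treat $\gamma_s^n(B_\varepsilon)$. The observations remain i.i.d. from $\mu^*$.

*Lower bound.* Fix a profile with $D<1$. Let $\Gamma$ be the law of a centered Gaussian pair $(Y,Z)$ with independent coordinate pairs, where $\xi_k$ is standard, $\zeta_k$ has standard deviation $u(k/N)$, and their correlation is $r(k/N)$. Let $\nu$ be the law of $Z$, and put

$$\ell=\log\frac{d\nu}{d\gamma_s},\qquad\iota=\log\frac{d\Gamma}{d(\gamma_1\otimes\nu)}.$$

Then

$$\ell(Z)/N\to H,\qquad\iota(Y,Z)/N\to I,\qquad\|Y-Z\|^2/\varepsilon^2\to D\tag{10}$$

in $L^2(\Gamma)$. Indeed, the means are Riemann sums, dominated through the conditions defining a profile, and the variances are $O(1/N)$. By Cauchy–Schwarz, (10) also holds in $L^1(\Gamma^*)$, where $d\Gamma^*=\varphi(y)\,d\Gamma$.

Draw $(y_i,z_i)$ independently from $\Gamma^*$ and put $V(z)=\sum_ie^{\iota(y_i,z)}$. Given $y_{1:n}$, a uniformly permuted copy of $z_{1:n}$ has density

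$$\frac1{n!}\sum_\sigma\prod_ie^{\ell(z_i)+\iota(y_{\sigma(i)},z_i)}\le e^X,\qquad X=\sum_i[\ell(z_i)+\log V(z_i)]-\log n!,$$

relative to $\gamma_s^n$. Let $U=n^{-1}\sum_{i\ge2}e^{\iota(y_i,z_1)}$. Then

$$[\log V(z_1)-\max(NI,\log n)]_+\le[\iota(y_1,z_1)-NI]_++U.$$

Also, $\mathbb EU\le\mathbb E_\Gamma\{\mathbb E_\Gamma[\varphi(Y)\mid Z]^2\}\le\int\varphi^2d\gamma_1$. The right side above thus has expectation $o(N)$. Together with (10) and $\log n!\ge n\log n-n$, this gives

$$X/(nN)\le H+(I-\tau)_++o_{\mathbb P}(1).$$

By (10) and $D<1$, we also have $z_{1:n}\in B_\varepsilon$ with probability tending to one. Both $X$ and $B_\varepsilon$ are invariant under permutations. Hence, for every $\delta>0$,

$$\gamma_s^n(B_\varepsilon)\ge\tfrac12\exp\{-nN[H+(I-\tau)_++\delta]\}$$

with probability tending to one. Lemma A.2 completes the lower bound.

*Upper bound.* Fix $s\in S$, a value $t$ attaining $J_\tau(s)$, and $\delta\in(0,1)$. Write $A=A(s,t)$. We may assume $A>0$, since otherwise (12) below is trivial.

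For $1\le j\le\lceil(1+1/\alpha)/\delta\rceil$, let $\beta_j$ attain the supremum in (8) with $h=j\delta$. Put $w_{jk}=\beta_jN^a\lambda_k$. By the domination in (5), there is $M\ge1$, depending only on $\delta$, $S$ and $a$, such that for large $n$,

$$\sum_{N/M<k\le MN}g(s,t,w_{jk})\ge N[\beta_j^{1/a}\Lambda(s,t)-2\delta].$$

Apply (6) with $w=w_{jk}$ and sum over these $k$. Denote the resulting sums of $\ell$, $\iota$ and $\phi(\xi_k^2-1)$ by $\ell_j(z)$, $\iota_j(y,z)$ and $F_j(y)$. Under $\gamma_1$, each $F_j$ has mean zero and variance $O(N)$. Therefore

$$G=\{y:\varphi(y)\le N,\ \max_j|F_j(y)|\le\delta N\}$$

satisfies $\mu^*(G)\to1$. Following the device of Gallager (1965), define

$$T(z)=1+\sum_je^{\ell_j(z)}\Big(\sum_{i:\,y_i\in G}e^{\iota_j(y_i,z)}\Big)^t,$$

where the last factor is one if $t=0$. For fixed $z$, the inner sum has expectation at most $nN$. Jensen's and Markov's inequalities give

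$$\log\int T\,d\gamma_s\le t\log n+o_{\mathbb P}(N).$$

If $y_i\in G$ and $\|z-y_i\|\le j\delta\varepsilon$, then (6) and (8) imply $\log T(z)\ge N[A(j\delta)^{-\alpha}-3\delta]$. Round $\|z-y_i\|/\varepsilon$ up to a positive multiple of $\delta$, and use $h^{-\alpha}\ge1+\alpha-\alpha h$. For large $n$, every $z$ and every $y_i\in G$, we obtain

$$\log T(z)\ge NA\big[1+\alpha-\alpha\rho(y_i,z)/\varepsilon-\alpha\delta\big]-3N\delta.\tag{11}$$

Distances $\rho(y_i,z)\ge(1+1/\alpha)\varepsilon$ are covered by $T\ge1$. At smaller distances, the truncation at $b$ is inactive for large $n$.

For $z_{1:n}\in B_\varepsilon$, sum (11) along an optimal matching. For the $o_{\mathbb P}(n)$ observations outside $G$, use $\log T\ge0$, which loses at most $NA(1+\alpha)$ each. Uniformly on $B_\varepsilon$,

$$\sum_i\log T(z_i)\ge nN[A-(\alpha A+3)\delta-o_{\mathbb P}(1)].$$

The function $T$ depends on at most $MN$ coordinates. Hence $\int T\,d\gamma_{s'}\le e^{\delta N}\int T\,d\gamma_s$ for $s'\in[se^{-\delta/M},s]$. Markov's inequality applied to $\prod_iT(z_i)$ now gives

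$$\sup_{s'\in[se^{-\delta/M},\,s]}\frac{\log\gamma_{s'}^n(B_\varepsilon)}{nN}\le-J_\tau(s)+(\alpha A+4)\delta+o_{\mathbb P}(1).\tag{12}$$

Finitely many such intervals cover $S$. Since $J_\tau$ is uniformly continuous on $S$, letting $\delta\downarrow0$ completes the proof. ∎

**Proof of Proposition 2.** By the envelope theorem and (4),

$$\frac{\partial g}{\partial\log s}=\tfrac12(1-u^2/s)=wu(u-r).\tag{13}$$

This is bounded in absolute value by $C\min(1,w)$, locally uniformly in $s$. We may therefore integrate (13) to obtain $\dot\Lambda=\partial\Lambda/\partial\log s$. The middle expression and Lemma A.1 show that $\dot\Lambda$ is strictly increasing in $t$.

Differentiating the first equation in (4) gives

$$\frac d{du}\big\{wu[u-r(u)]\big\}=2w\Big(u-\frac r{1+r^2}\Big).$$

At the minimizer, this derivative is positive whenever $s\ge1/4$. This is immediate if $u\ge r$. If $u<r$, then (4) gives $u>\sqrt s\ge1/2\ge r/(1+r^2)$. Since $s_0\ge1/4$ and $u$ increases with $s$, the function $\dot\Lambda$ is strictly increasing in $s$ on $[s_0,\infty)$.

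By (7), $\dot\Lambda(s,1)$ has the sign of $s-s_0$. Also, $\dot\Lambda(1,0)=0$. Consequently, $\dot\Lambda(s,t)<0$ for $s<s_0$, and $A(\cdot,t)$ has a unique global minimizer $\varsigma(t)\in[s_0,1]$. This minimizer is strictly decreasing in $t$, with $\varsigma(0)=1$ and $\varsigma(1)=s_0$. The case $\tau=\infty$ follows.

For finite $\tau$, the function $A(s,t)-\tau t$ on $[s_0,1]\times[0,1]$ is continuous, convex in $\log s$ and concave in $t$. It therefore has a saddle point $(\bar s,\bar t)$, with $\bar s=\varsigma(\bar t)$. For every $s\ne\bar s$,

$$J_\tau(s)\ge A(s,\bar t)-\tau\bar t>A(\bar s,\bar t)-\tau\bar t=J_\tau(\bar s).$$

This proves uniqueness, and continuity in $\tau$ follows by compactness. The value $\bar t$ maximizes $\min_sA(s,t)-\tau t$, so it is nonincreasing in $\tau$. Thus $\bar s$ is nondecreasing.

We have $\bar s=1$ exactly when $(1,0)$ is a saddle point. Since $A(1,0)=0$, concavity and Lemma A.2 make this equivalent to $\tau\ge\tau_c$. Similarly, $\bar s=s_0$ exactly when $\tau$ is at most the left derivative of $A(s_0,\cdot)$ at one. By the envelope theorem, $\partial_tg=\mathsf i(r)\le g/t$. Dominated convergence and (5) identify that derivative with $\tau_0$. In particular, $0<\tau_0<\tau_c$. ∎

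**Proof of Lemma 2.** For $\tau>0$, put $N=(\log n)/\tau$ and $\varepsilon=N^{-1/\alpha}$. If $\tau<\tau_c$, then $J_\tau(1)>0$ by Lemma A.2. Proposition 1 shows that the distance between two independent samples from $\mu^*$ exceeds $\varepsilon$ with probability tending to one. Lemma 1 gives $2\mathfrak R_n^*\ge(1-o(1))\varepsilon$.

Now let $\tau>\tau_c$. Choose a profile with $s=1$, $u\equiv1$, $D<1$ and $I<(1-\eta)\tau$, for some $\eta>0$. Its coupling $\Gamma$ is symmetric, with both marginals equal to $\gamma_1$. Define

$$\omega_0(x,x')=\frac{e^{\iota(x,x')}}{\max\{\varphi(x),\varphi(x')\}},\qquad\omega=\omega_0\mathbf 1\{\omega_0\le n^{1-\eta}\},\qquad\chi(x)=1-\int\omega(x,x')\,\mu^*(dx').$$

Then

$$1-\chi(x)=\mathbb E_\Gamma\big[\mathbf 1\{\omega_0\le n^{1-\eta}\}\min\{1,\varphi(Z)/\varphi(Y)\}\mid Y=x\big].$$

Approximating $\varphi$ in $L^1(\gamma_1)$ by bounded Lipschitz functions and using (10) shows that $\varphi(Z)-\varphi(Y)\to0$ in probability. Since $\varphi>0$ almost surely, (10) also shows that the indicator tends to one in probability. Thus $0\le\chi\le1$ and $\chi\to0$ in $\gamma_1$-probability, so $\|\chi\varphi\|_{L^2(\gamma_1)}\to0$.

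For i.i.d. $x_i$ from $\mu^*$, write

$$\epsilon_i=c_i+\epsilon_i\chi(x_i)+e_i,\qquad c_i=\frac1{n-1}\sum_{j\ne i}(\epsilon_i-\epsilon_j)\omega(x_i,x_j).$$

We bound the three contributions to $\mathfrak R_n^*$ separately. First, symmetry gives

$$\sum_ic_if(x_i)=\frac1{n-1}\sum_{i<j}(\epsilon_i-\epsilon_j)\omega(x_i,x_j)[f(x_i)-f(x_j)].$$

Since $\mathbb E|\epsilon_i-\epsilon_j|=1$, the $c_i$ contribute at most $\frac12\mathbb E_{\Gamma^*}\|Y-Z\|$, which is at most $\varepsilon/2$ for large $n$.

Second, given $(x_i,\epsilon_i)$, the remainder $e_i$ has mean zero and variance at most $2n^{1-\eta}/(n-1)$. Since $|f(x)|\le\|x\|$, the $e_i$ contribute $O(n^{-\eta/2})=o(\varepsilon)$.

Third, the optimal $m$-point quantization error of $\gamma_1$ in $L^2$ is of order $(\log m)^{-(a-1)/2}$ (Luschgy and Pagès, 2004). Take $m=\lfloor\sqrt n\rfloor$, add the origin to the points, and let $P$ map $x$ to a nearest point. Then $\|Px\|\le2\|x\|$ and $\|x-Px\|_{L^2(\gamma_1)}=O(\varepsilon)$. Replace $f(x_i)$ by $f(Px_i)$ and apply Cauchy–Schwarz. The terms $\epsilon_i\chi(x_i)$ contribute at most

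$$O(\varepsilon)\,\|\chi\varphi\|_{L^2(\gamma_1)}+\sum_{p\in P(\mathcal Y)}\|p\|\,[\mu^*(Px=p)/n]^{1/2}=o(\varepsilon)+O(n^{-1/4}).$$

Hence $2\mathfrak R_n^*\le(1+o(1))\varepsilon$. Let $\tau\to\tau_c$ from both sides. ∎

**Proof of Theorem 2.** By Lemma 2, $(\log n)/N\to\tau=\tau_c(\kappa/2)^\alpha$. Let $J=\min J_\tau$. By Proposition 2, there is $\delta>0$ such that $J_\tau(s)\ge J+4\delta$ whenever $s\in S$ and $|s-\bar s(\tau)|\ge\eta/v^*$. By Proposition 1, the corresponding parameters contribute at most $e^{-nN(J+3\delta)}$ to $m_n(B_\varepsilon)$, with probability tending to one.

By (A4), the set $\Theta_0=\{\theta:J_\tau(s(\theta))<J+\delta\}$ has positive prior probability. Proposition 1 and dominated convergence show that the prior mass of

$$\{\theta\in\Theta_0:\mu_\theta^n(B_\varepsilon)<e^{-nN(J+2\delta)}\}$$

tends to zero in probability. Thus $m_n(B_\varepsilon)\ge\frac12\pi(\Theta_0)e^{-nN(J+2\delta)}$ with probability tending to one, which proves concentration. The properties of $\psi$ follow from Proposition 2.

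For the constants in Section 4, use $\int_0^\infty\log(1+\omega x^{-2})\,dx=\pi\sqrt\omega$, valid for $\operatorname{Re}\omega>0$. It gives $C_2=\pi/\sqrt2$ and $\Lambda(1/2,1)=\pi$. Factoring $1+x^{-2}+2x^{-4}$ in (2) gives $\tau_0=\frac{\pi^2}4\big(\sqrt{1+2\sqrt2}-1\big)$, while $\tau_c=\mathrm B(3/4,1/2)^2/2$. ∎

**Proof of Corollary 1.** Regard the projected acceptance region as a subset of $\mathcal Y^n$, so that (9) is unchanged. Projection reduces distances. It therefore preserves the lower bound in Proposition 1 and the upper bound in Lemma 2.

The upper bound in Proposition 1 uses only the first $MN$ coordinates. It remains valid when $N=O(\log n)$, and hence so does the lower bound in Lemma 2. Since $\kappa>0$ implies $N=O(\log n)$, the proof of Theorem 2 applies. ∎

**Proof of Theorem 3.** Let $\boldsymbol\xi_k\in\mathbb R^n$ collect the $k$th standardized coordinates of the observations. Almost surely, the $y_i$ are distinct and $m^{-1}\sum_{k\le m}\boldsymbol\xi_k\boldsymbol\xi_k^\top$ converges to the identity matrix. Fix such a sample, and put

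$$\mathcal M(z_{1:n})=n^2\mathcal D_{\mathfrak F}^2(\hat\mu_{z_{1:n}},\hat\mu_{y_{1:n}}).$$

*Localization.* Suppose that $\mathcal M(z_{1:n})\to0$ along a sequence. Pass to a subsequence on which each $z_i$ either diverges in norm, or converges weakly to some $x_i$ with $\|z_i\|^2\to\|x_i\|^2+\delta_i$. Convergence in MMD implies pointwise convergence of the kernel sums, so

$$\sum_ic_i\mathsf k(x_i,\cdot)=\sum_i\mathsf k(y_i,\cdot),$$

where $c_i=0$ in the first case and $c_i=e^{-\delta_i/\sigma^2}\le1$ in the second. Gaussian kernels with distinct centers are linearly independent. Thus all $c_i$ equal one, and $z_{1:n}$ converges in norm to a permutation of $y_{1:n}$.

*Quadratic approximation.* For $h\in\mathcal Y^n$, Taylor expansion gives $\mathcal M(y_{1:n}+h)=Q(h)+o(\|h\|^2)$. Here $Q=Q_0+Q_1$, with

$$Q_0(h)=\frac2{\sigma^2}\sum_{i,j}\mathsf k(y_i,y_j)\langle h_i,h_j\rangle,\qquad Q_1(h)=-\frac4{\sigma^4}\sum_{i,j}\mathsf k(y_i,y_j)\langle h_i,y_i-y_j\rangle\langle h_j,y_i-y_j\rangle.$$

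The form $Q_0$ is coercive, $Q_1$ has finite rank, and $Q\ge0$. If $Q(h)=0$, then $\sum_i\langle h_i,x-y_i\rangle\mathsf k(y_i,x)=0$ for every $x$. Restrict this identity to a line $\mathbb Re$ on which the $\langle y_i,e\rangle$ are distinct. Independence of exponential polynomials gives $\langle h_i,e\rangle=0$. Such $e$ are dense, so $h=0$. By the Fredholm alternative, $Q$ is coercive.

Together with localization, this shows that for every $\eta\in(0,1)$, all sufficiently small $\varepsilon$ and all $s$,

$$\gamma_s^n\{Q(z-y)\le(1-\eta)n^2\varepsilon^2\}\le\gamma_s^n(B_\varepsilon)\le n!\,\gamma_s^n\{Q(z-y)\le(1+\eta)n^2\varepsilon^2\}.\tag{14}$$

*Small balls.* Orthogonally diagonalize the matrix $2\sigma^{-2}[\mathsf k(y_i,y_j)]$, with eigenvalues $\omega_j>0$. This rotation preserves $\gamma_s^n$. The rotated observed coordinates $\tilde\xi_{jk}$ satisfy $m^{-1}\sum_{k\le m}\tilde\xi_{jk}^2\to1$. With $w_{jk}=\beta\omega_j\lambda_k$,

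$$-\log\int e^{-\beta Q_0(z-y)}d\gamma_s^n=\sum_{j,k}\Big[\frac12\log(1+2sw_{jk})+\frac{w_{jk}\tilde\xi_{jk}^2}{1+2sw_{jk}}\Big]\sim\beta^{1/a}\Lambda(s,1)\sum_j\omega_j^{1/a}\tag{15}$$

as $\beta\to\infty$, by Riemann summation and summation by parts. Each of the two sums is monotone in $s$ and has a continuous normalized limit, so (15) is uniform on $S$.

Let $P_m$ project each component on its first $m$ coordinates. Since $Q_1$ has finite rank and $Q$ is coercive, $|Q_1(h)-Q_1(P_mh)|\le\eta Q(h)$ for large $m$. Hence

$$\frac{Q_0(h-P_mh)}{1+\eta}\le Q(h)\le\frac{C\,Q_0(P_mh)+Q_0(h-P_mh)}{1-\eta}.$$

Deleting or rescaling finitely many weights changes (15) by $O(\log\beta)$. As $\eta$ is arbitrary, the equivalence in (15) also holds for $Q$, uniformly on $S$.

De Bruijn's Tauberian theorem (Bingham et al., 1987, Theorem 4.12.9) states that, for a nonnegative random variable $V$ and $L>0$, the relation $-\log\mathbb Ee^{-\beta V}\sim L\beta^{1/a}$ implies

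$$-\log\mathbb P(V\le x)\sim(a-1)(L/a)^{a/(a-1)}x^{-1/(a-1)}\qquad(x\downarrow0).$$

By (14) and (9), there is therefore $C_y>0$, independent of $\theta$, such that

$$\varepsilon^\alpha\log\mu_\theta^n(B_\varepsilon)\to-C_yA(s(\theta),1).$$

Chernoff's inequality makes the upper bound uniform in $\theta$. By (7), the unique minimizer of $A(\cdot,1)$ is $s_0$. The comparison of numerator and denominator used for Theorem 2 proves the first assertion.

For the second, choose $\underline\varepsilon_n$ so small that, with probability at least $1-1/n$, we have $\pi_n^{(\varepsilon)}(|s(\theta)-s_0|>1/n)\le1/n$ for all $0<\varepsilon\le\underline\varepsilon_n$. ∎
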